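# The Asymptotic Capacity of the Multimode Split-Step Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scalar split-step model of optical fiber, signal energy has been identified as the only degree of freedom (DOF) left at high power. A real fiber has two polarizations, which share their nonlinear phase. We ask how many DOFs survive each step when $d$ modes share this phase. The model has $n$ samples per mode, with $n$ even and $n>8d^2$. Second-order dispersion and quadratic spectral loss are common to all modes, and the number $m$ of noisy nonlinear steps is fixed. For every step size outside a discrete set, it is shown that the capacity is $\frac{N}{2n}\log\mathcal P+O(\log\log\mathcal P)$ in the following cases. For $m\le 2d$, $N=\lfloor(2d-1)(n-\frac{(m-1)(n-1)}{2d})\rfloor$, attained by leaving a prescribed number of samples dark. With constant loss, $N=d^2$ for all larger $m$. With frequency-dependent loss, $N=\lfloor d^2/2\rfloor$ for $m\ge(d+1)^2$. In particular, a second polarization restores logarithmic growth of capacity under frequency-dependent loss.

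## I. Introduction

At high power, each nonlinear step of the split-step model randomizes the phase of every sample. Yousefi [1] observed that the fiber then acts as an $n\times n$ random matrix. He concluded that capacity grows as $\frac1{2n}\log\mathcal P$ with constant loss and as $\frac1n\log\log\mathcal P$ otherwise. He also argued that the other DOFs are already lost in one *unit*, which consists of two nonlinear steps and the linear step between them.

In [1] the random matrix acts on a single vector. In the Manakov model of two polarizations, or of $d$ strongly coupled modes [2], [3], the nonlinear phase depends only on the total intensity. The same random matrix therefore acts on all $d$ modes. The signal has $d$ times as many dimensions, while the number of random phases is unchanged. What survives in this case, and how many steps does it take to lose the rest?

The answer is the following theorem. The parameter $\alpha\ge0$ measures the frequency dependence of the loss, and $\alpha=0$ is the constant loss model.

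**Theorem 1.** *Consider the model of Section III with $d\ge1$ modes, an even number $n>8d^2$ of samples, and $m$ nonlinear steps. Exclude a set of step sizes $\epsilon$ that is independent of $m$ and finite in every bounded interval. Then, as $\mathcal P\to\infty$ with all other parameters fixed,*

$$\mathcal C(\mathcal P)=\frac{N}{2n}\log\mathcal P+O(\log\log\mathcal P),$$

*where*

$$N=\begin{cases}\left\lfloor(2d-1)\left(n-\dfrac{(m-1)(n-1)}{2d}\right)\right\rfloor,& 1\le m\le 2d,\ \alpha\ge0,\\[2mm] d^2,& m\ge 2d+1,\ \alpha=0,\\[1mm] \lfloor d^2/2\rfloor,& m\ge (d+1)^2,\ \alpha>0.\end{cases}$$

The constant loss model is thus settled for every $m$. For $\alpha>0$ and $2d<m<(d+1)^2$, we prove only a lower bound with $N=\lfloor d^2/2\rfloor$ and an upper bound with $N=d^2$.

**Corollary 1.** *Under the assumptions of Theorem 1, the number $N$ of real DOFs for one and two polarizations is as follows.*

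| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|---|---|
| $d=1$, $\alpha=0$ | $n$ | $n/2$ | $1$ | $1$ | $1$ |
| $d=2$, $\alpha=0$ | $3n$ | $\lfloor\frac{9n+3}4\rfloor$ | $\lfloor\frac{3n+3}2\rfloor$ | $\lfloor\frac{3n+9}4\rfloor$ | $4$ |

*For $d=2$, $\alpha>0$ and $m\ge9$, $\mathcal C(\mathcal P)=\frac1n\log\mathcal P+O(\log\log\mathcal P)$.*

The limiting values have a physical meaning. With constant loss, the random matrix preserves the coherency matrix $X^*X$, which has $d^2$ real parameters. For $d=2$ these are the Stokes parameters. With frequency-dependent loss, it still preserves the row space of $X$. For $d=2$ this is the polarization state of a fully polarized signal.

The scalar case also contains something new. One unit has capacity $\frac14\log\mathcal P+O(\log\log\mathcal P)$. The statement in [1, Sec. IV] that the signal direction carries bounded information after one unit therefore fails. The pre-logs of [1] do hold for $m\ge3$ when $\alpha=0$, and for $m\ge4$ when $\alpha>0$.

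Section III defines the model and bounds the law of its nonlinear phases for every input. Section IV derives Theorem 1 from two statements about ranks, which are proved in Section V. The converse needs rank estimates at all inputs, because the optimal inputs for small $m$ are degenerate. Earlier work is discussed in Section VI.

## II. Notation and Preliminaries

We write $j=\sqrt{-1}$ and $\log^+u=\log\max(1,u)$. For a matrix $x$, $|x|$ is the Frobenius norm, $x_v$ is row $v$, and $\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ are the singular values. The unit column vectors are $e_v$, and $E_{ab}=e_ae_b^T$, $E_v=E_{vv}$. The letter $c$ denotes positive constants that may depend on the model, but not on the input or on $\mathcal P$.

A property is *generic* if it holds outside the zero set of a nonzero Laurent polynomial. We often use semicontinuity of rank: if rescaled members of a family of vectors converge to vectors of rank $\delta$, the generic rank of the family is at least $\delta$.

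Three published results are needed.

1. *Mahler's inequality* [4]. If $g\ne0$ is a trigonometric polynomial and $\Theta$ is uniform on the torus, then $\mathsf E\log(\|g\|_\infty/|g(\Theta)|)$ is bounded in terms of the degree and the number of variables.
2. *Yomdin's covering theorem* [5, Ch. 7]. Let $f$ be a polynomial map and $b_1\ge b_2\ge\cdots\ge0$. The image of $\{u:|u|\le R_0,\ \sigma_i(Df(u))\le b_i\ \forall i\}$ is covered by $c\sum_{i\ge0}b_1\cdots b_i(R_0/\lambda)^i$ balls of radius $\lambda$. The sum runs up to the smaller dimension, and $c$ depends only on the degree and the dimensions.
3. *Remmert's theorem* [6]. A proper holomorphic map sends closed analytic sets to closed analytic sets.

For a trigonometric polynomial map $f$ from a $p$-torus to a Euclidean space, define

$$V(f)=\max_\theta\prod_i\max\{1,\sigma_i(Df(\theta))\}.$$

Up to constant factors, $V(f)$ is the largest sup-norm of a minor of $Df$, the empty minor being $1$. The next lemma is proved in the Appendix.

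**Lemma 2.** *Let $f$ have bounded degree. The constants below do not depend on its coefficients.*

*(a) Suppose that $(\Theta,Z)$ has a joint density at most $ce^{-|z|^2/c}$. Then $h(f(\Theta)+Z)\ge\log V(f)-c$.*

*(b) For $\lambda\ge1$, the image of $f$ is covered by $c(1+\log^+\|Df\|_\infty)^p\,V(f/\lambda)$ balls of radius $\lambda$.*

Coverings give upper bounds on entropy. Suppose that $Y_0\in\mathbb C^{n\times d}$ lies in a union of $Q$ balls of radius $c\lambda$, with $\lambda\ge1$, and that $\mathsf E|Z|^2\le c$. Condition on the index of the ball and apply the Gaussian maximum entropy bound. This gives

$$h(Y_0+Z)\le\log Q+2nd\log\lambda+c.\tag{1}$$

## III. The Multimode Split-Step Model

The input is $X\in\mathbb C^{n\times d}$, with one row per sample and one column per mode. The channel has $m$ nonlinear steps, separated by $k=m-1$ linear steps. Its capacity is

$$\mathcal C(\mathcal P)=\frac1n\sup\{I(X;Y):\mathsf E|X|^2\le n\mathcal P\}.$$

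The *linear step* multiplies on the left by

$$R=e^{\zeta\Delta},\qquad \zeta=\epsilon\kappa,\qquad \kappa=\alpha+j\beta\ne0,\qquad \alpha\ge0,\quad\epsilon>0.$$

Here $\Delta$ is the spectral second derivative, that is, the circulant matrix with eigenvalue $-f^2$ at frequency $f\in\{-n/2+1,\dots,n/2\}$. Thus $\beta$ is the dispersion and $\alpha$ is a loss quadratic in frequency. Flat loss is compensated, and there is no modal dispersion. The matrix $\Delta$ is real and symmetric. For even $n$ [7, Ch. 3],

$$\Delta_{la}=\frac{(-1)^{l-a+1}}{2\sin^2(\pi(l-a)/n)}\ne0,\qquad l\ne a.\tag{2}$$

The *nonlinear step* is the modified step of [1], with intensity summed over the modes. Independently for each row $x\in\mathbb C^d$, it is

$$x\mapsto(x+W_L)e^{j\Theta},\qquad \Theta=\frac{\gamma\epsilon}{L}\sum_{i=1}^L|x+W_i|^2 \pmod{2\pi}.$$

Here $\gamma\ne0$, $L\ge2$, and $W_1,\dots,W_L$ is a random walk with increments $\mathcal N_{\mathbb C}(0,\frac{\mathcal D}{L}I_d)$, $\mathcal D>0$.

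Composing the steps gives

$$Y=M(\Theta)X+Z,\qquad M(\theta)=D_mR\cdots RD_1,\qquad D_t=\operatorname{diag}(e^{j\theta_{tv}})_{v}.$$

The noise is $Z=\sum_tD_mR\cdots RD_tW^{(t)}$, where $W^{(t)}$ collects the rows $W_L$ of step $t$. The phases depend on the input and on the noise. The next lemma controls this dependence at every power.

**Lemma 3.** *Given $X=x$, the pair $(\Theta,Z)$ has a joint density at most $ce^{-|z|^2/c}$, uniformly in $x$.*

*Proof.* Consider one row of one step, and condition on $W_2,\dots,W_L$. Then $W_1$ is Gaussian with covariance $\frac{\mathcal D}{2L}I_d$. So $|x+W_1|^2$ is a fixed multiple of a noncentral $\chi^2_{2d}$ variable.

Such a variable is a Poisson mixture of central $\chi^2_{2d+2i}$ variables. It is therefore distributed as the sum of an exponential variable of fixed mean and an independent variable. An exponential variable has bounded density modulo $2\pi$. Hence the density of $\Theta$ given $(x,W_L)$ is at most $c$.

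Multiplying over rows and steps, the law of $(\Theta,W^{(1)},\dots,W^{(m)})$ is at most $c$ times the law in which the phases are uniform and independent of the noises. Under that law, $Z$ given $\Theta$ is centered Gaussian with covariance between $\mathcal DI$ and $m\mathcal DI$. ∎

Write $V(x)$ for $V(\theta\mapsto M(\theta)x)$, and call the image of this map the *orbit* of $x$. Lemmas 2 and 3 give

$$h(Y\mid X=x)\ge\log V(x)-c.\tag{3}$$

To compute the derivative, put $B_t=D_tR\cdots RD_1$. Then $M^{-1}\partial M/\partial\theta_{tv}=jB_t^{-1}E_vB_t$. The difference of these matrices at steps $t+1$ and $t$ is $j\zeta K_{tv}$, where

$$K_{tv}(\zeta,D)=\zeta^{-1}B_t^{-1}(R^{-1}E_vR-E_v)B_t,\qquad 1\le t\le k.$$

Let $J_x(\theta)$ be the real matrix whose columns are the vectors $jE_vx$ and $j\zeta K_{tv}x$. It equals the derivative of $\theta\mapsto M(\theta)x$ up to factors that are bounded and have bounded inverses. The same definition applies when $x$ has $r\le d$ columns.

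## IV. Proof of Theorem 1

The scalar unit illustrates the argument. Its receiver learns $n$ intensities. If all samples are lit, these depend on $n$ amplitudes and $n-1$ relative phases, which is too many unknowns. If only $n/2$ samples are lit, there are $n-1$ unknowns. Dispersion still lights all $n$ outputs, so one can hope to solve for the amplitudes.

In general, for $m\le2d$, we use $q$ dark samples and $s$ lit samples:

$$q=\left\lfloor\frac{k(n-1)}{2d}\right\rfloor,\qquad s=n-q,\qquad N=2nd-s-k(n-1).\tag{4}$$

This $N$ is the value in Theorem 1. Since $n>8d^2$,

$$q\ge4dk,\qquad s\ge4d+1,\qquad N\ge(2d-1)(s-1).\tag{5}$$

The next two lemmas hold for $\epsilon$ outside a set as in Theorem 1. They are proved in Section V.

**Lemma 4.** *Let $1\le r\le d$, and let $z\in\mathbb C^{n\times r}$ be any matrix of rank $r$. Each of the following holds for some $\theta$.*

*(a) Let $1\le k\le2r-1$, let $S$ be a set of at most $n-2r-k(2r-1)$ samples, and let $w_v$, $v\in S$, be nonzero rows. Then the vectors $j\zeta K_{tv}z$ and $e_vw_v$ $(v\in S)$ have real rank at least $k(n-1)+|S|$.*

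*(b) If $k\ge2r$, then $J_z$ has rank at least $2nr-r^2$.*

*(c) If $\alpha>0$ and $m\ge(r+1)^2$, then $J_z$ has rank $2nr$.*

**Lemma 5.** *Let $1\le k\le2d-1$. There exist $\theta$ and an input $x$ supported on the first $s$ rows such that the vectors $j\zeta K_{tv}x$, restricted to the last $q$ rows, span $\mathbb C^{q\times d}$ over $\mathbb R$.*

### A. Achievability

Take $X=Ax(\Phi)$. Here $x$ is a fixed trigonometric polynomial map, $\Phi$ is uniform on a torus, and $A=\sqrt{\mathcal P}/c$. Suppose that $(\phi,\theta)\mapsto M(\theta)x(\phi)$ has rank at least $\delta$ somewhere, and that the orbit of every value of $X$ is covered by $cA^{\delta'}$ unit balls. Apply Lemma 2(a) to $h(Y)$ and (1) to $h(Y|X)$. Then

$$I(X;Y)\ge\tfrac12(\delta-\delta')\log\mathcal P-c.$$

Below, a *free* entry is $\cos\phi+j\cos\phi'$, with its own pair of angles.

*Case $m\le2d$.* Let the first $s$ rows be free and the others zero. Work with $M^{-1}$ times the derivative. Varying $\phi$ spans the lit rows. By Lemma 5, varying $\theta$ spans the dark rows, if there are any. So $\delta=2nd$. Only $s$ phases of $D_1$ act on $X$, and a common phase of any later $D_t$ can be moved into $D_1$. So $\delta'=s+k(n-1)$, which gives (4).

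*Case $\alpha=0$.* Let all entries be free, so $\delta=2nd$. The orbit of $x$ lies in $\{z(x^*x)^{1/2}:z^*z=I_d\}$. The matrices $z$ form a compact manifold of dimension $2nd-d^2$. So $\delta-\delta'=d^2$.

*Case $\alpha>0$.* Let $r=\lfloor d/2\rfloor$ and $x=yw$, where $y\in\mathbb C^{n\times r}$ and $w\in\mathbb C^{r\times d}$ have free entries. Then $\delta=2r(n+d-r)$. The orbit lies in the linear space $\mathbb C^{n\times r}w$, so $\delta'=2nr$. The difference is $2r(d-r)=\lfloor d^2/2\rfloor$.

### B. Singular values at an arbitrary input

Let $m\ge2$ and fix $x\neq0$. Write $\sigma_i=\sigma_i(x)$ and $\ell_i=\log^+\sigma_i$. Let $\delta_r$ be the best rank that Lemma 4 guarantees for $J_z$ with $r$ modes, namely $k(n-1)$, $2nr-r^2$ or $2nr$. For $m\le2d$, let $\rho$ be the $s$-th largest row norm of $x$.

**Lemma 6.** *There is a point $\theta^*$ at which the singular values $\varsigma_i$ of $J_x(\theta^*)$ have the following properties.*

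*(i) For all $\lambda>0$, $V(x/\lambda)$ is within a factor $c$ of $\prod_i\max(1,\varsigma_i/\lambda)$.*

*(ii) For each $r$, at least $\delta_r$ of them are at least $\sigma_r/c$.*

*(iii) If $m\le2d$, at least $k(n-1)+s$ of them are at least $\rho\sigma_d/(c\sigma_1)$.*

*Proof.* Let $x=z\Sigma w^*$ be a singular value decomposition with $z^*z=I_d$, and let $z^{(r)}$ consist of the first $r$ columns of $z$. For every real vector $\mu$,

$$|J_x\mu|=|(J_z\mu)\Sigma|\ge\sigma_r|J_{z^{(r)}}\mu|.$$

By Lemma 4 and compactness of the set of isometries, $J_{z^{(r)}}$ has a minor of order $\delta_r$ with sup-norm at least $1/c$. Its entries are bounded. So (ii) holds wherever these minors are comparable to their sup-norms.

For (iii), assume $\rho>0$ and let $S$ index the $s$ largest rows of $x$. Then $|z_v|\ge\rho/\sigma_1$ on $S$. By (5), Lemma 4(a) applies with $r=d$ and $w_v=jz_v/|z_v|$. Repeat the compactness argument, with the unit rows $w_v$ as further parameters. Undoing their normalization costs a factor no smaller than $\rho/\sigma_1$.

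Property (i) holds wherever, for each order, a minor of $J_x$ with the largest sup-norm is comparable to that norm.

Only a bounded number of minors are involved. By Mahler's inequality, the sum of the nonnegative quantities $\log(\|g\|_\infty/|g|)$ over the nonzero ones has bounded mean. Choose $\theta^*$ where the sum is at most its mean. ∎

For $\omega>0$, let $r(\omega)=\#\{i:\sigma_i>e^\omega\}$ and $\nu(\omega)=\#\{i:c\,\varsigma_i\ge e^\omega\}$, with $c$ from Lemma 6. For $\lambda\ge1$, including $\lambda=\infty$, (i) gives

$$\log V(x)-\log V(x/\lambda)\ge\int_0^{\log\lambda}\nu(\omega)\,\mathrm d\omega-c.\tag{6}$$

With $r=r(\omega)$, define

$$G(\omega)=2r(n+d-r)-\nu(\omega).$$

This counts the output dimensions at scale $e^\omega$ that the phases do not fill.

### C. The converse

For any discrete label $\Lambda=\Lambda(X)$,

$$I(X;Y)\le H(\Lambda)+h(Y|\Lambda)-h(Y|X).\tag{7}$$

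The label always includes the *type* of $x$. The type consists of the integers $\lceil\ell_i\rceil$ and, for $2\le m\le2d$, the integer $\lceil\log^+\rho\rceil$, the order of the row norms, and the case below to which $x$ belongs. Since $\mathsf E\ell_1\le\frac12\log(1+n\mathcal P)$, the type has entropy $O(\log\log\mathcal P)$. It suffices to bound the remaining contribution of each $x$ to (7) by $N\ell_1+c\log(2+\ell_1)$.

We first use the type alone. Every point of the orbit of $x$ has singular values at most $\sigma_i$. Under Lebesgue measure on $\mathbb C^{n\times d}$, the ordered singular values $u_i$ have density proportional to $\prod_iu_i^{2(n-d)+1}\prod_{i<i'}(u_i^2-u_{i'}^2)^2$. A volume argument therefore covers all orbits of one type by

$$c\exp\sum_i2(n+d-2i+1)\ell_i$$

unit balls. The first $r$ coefficients in this sum add up to $2r(n+d-r)$. By (1), (3) and (6), the contribution of $x$ is at most

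$$\int_0^{\ell_1}G(\omega)\,\mathrm d\omega+c.\tag{8}$$

*Many steps.* If $m\ge2d+1$, Lemma 6(ii) gives $G\le2rd-r^2\le d^2$ for every $\alpha$. If $\alpha>0$ and $m\ge(d+1)^2$, it gives $G\le2r(d-r)\le\lfloor d^2/2\rfloor$. This proves both upper bounds.

*Few steps, $2\le m\le2d$.* Lemma 6 gives

$$G(\omega)\le\begin{cases}N,&\omega<\log(\rho\sigma_d/\sigma_1),\\ N+s,&\omega<\ell_d,\\ N-s,&\ell_d<\omega<\ell_1.\end{cases}\tag{9}$$

The first two lines follow from (iii) and (ii) with $r=d$. In the third line, $1\le r\le d-1$, and we use (5). If $k\le2r-1$, then

$$G\le2(d-1)(n+1)-k(n-1)=N-s-2(q-d+1)\le N-s.$$

If $k\ge2r$, then $G\le d^2\le(2d-2)(s-1)-1\le N-s$.

Put $\eta=\ell_1-\ell_d$ and $\lambda=\max(1,\rho)$.

*Case A: $\log\lambda>\ell_d$.* Here $\rho>\sigma_d$. The scales below $\ell_d$ that are not covered by the first line of (9) have total length at most $\eta$. The third line applies on an interval of length $\eta$. So (8) is at most $N\ell_1+c$.

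*Case B: $\log\lambda\le\ell_d$.* Add to the label a description of $x$, up to row phases, with error at most $c\lambda$. All but the $s-1$ largest rows may be replaced by zero. If $d=1$, then $\eta=0$, and only $s-1$ amplitudes need to be described.

If $d\ge2$, choose a unit vector $w$ with $|xw|\le ce^{\ell_d}$ from a net of the sphere with $ce^{(2d-1)\eta}$ points. Complete $w$ to an orthonormal basis. In this basis each row has one coordinate of size $O(e^{\ell_d})$ and $d-1$ coordinates of size $O(e^{\ell_1})$. The row phase makes one of the latter real.

In either case, the logarithm of the number of descriptions for one type is at most

$$(2d-1)(s-1)(\ell_1-\log\lambda)-(2s-2d-1)\eta+c\le N(\ell_1-\log\lambda)-s\eta+c.\tag{10}$$

Row phases do not change an orbit. So all orbits with the label of $x$ lie within $c\lambda$ of the orbit of $x$. By Lemma 2(b) and (1), the output entropy given this label is at most

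$$\log V(x/\lambda)+2nd\log\lambda+c\log(2+\ell_1).$$

Subtract (3) and use (6). Apart from $c\log(2+\ell_1)$, what remains is at most

$$\int_0^{\log\lambda}G(\omega)\,\mathrm d\omega\le N\log\lambda+s\eta.$$

Indeed, if $\lambda>1$, the first line of (9) applies up to $\log\lambda-\eta$, and the second applies on the rest of the interval. Adding (10) gives the required bound.

*One step.* For $m=1$, describe every row up to its phase with bounded error. There are at most $ce^{(2d-1)n\ell_1}$ descriptions per type. By (1), (3) and Lemma 2(b) with $\lambda=1$, the remaining contribution is at most $c\log(2+\ell_1)$. ∎

## V. The Rank of the Random Matrix Action

### A. Step 1): Reduction to zero step size

Vectors $y_i$ are independent over $\mathbb R$ if and only if the pairs $(y_i,\bar y_i)$ are independent over $\mathbb C$. Apply this after dividing all vectors by $j\zeta$, and replace $\bar z$ by an independent matrix $z'$. The vectors $j\zeta K_{tv}z$ become

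$$T_{tv}=\bigl(K_{tv}(\epsilon\kappa,D)z,\ K_{tv}(\epsilon\bar\kappa,D^{-1})z'\bigr)\in\mathbb C^{n\times2r}.$$

The vectors $jE_vz$ become multiples of $(E_vz/\kappa,\,E_vz'/\bar\kappa)$. The rows $w_v$ become nonzero rows in $\mathbb C^{2r}$.

The $T_{tv}$ are entire in $\epsilon$ and are Laurent polynomials in the $D_t$. A Laurent polynomial that vanishes on the torus is zero. We may therefore use arbitrary invertible complex diagonal matrices $D_t$.

It suffices to work at $\epsilon=0$, for the following reasons.

For Lemma 5, a minor that is nonzero at $\epsilon=0$ has a coefficient that is a nonzero entire function of $\epsilon$. Away from the zeros of this function, the minor is a nonzero polynomial in $(z,z')$. It cannot then vanish at all pairs $(x,\bar x)$.

For Lemma 4(a) and (b), we prove the rank bounds at $\epsilon=0$ for *all* $z,z'$ of rank $r$ and all nonzero $w_v$. The rank is unchanged by changes of basis in the two copies of $\mathbb C^r$, and by rescaling the $w_v$. The quotient parameter space is a compact complex manifold, namely a bundle of products of projective spaces over two Grassmannians. Failure of the generic rank bound is a closed analytic condition on $\epsilon$ and these parameters. By Remmert's theorem, the set of $\epsilon\in\mathbb C$ at which a failure occurs is closed and analytic. It misses $0$, so it is discrete.

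Only finitely many $k$ need to be considered, because the maximal rank of $J_z$ is nondecreasing in $m$.

At $\epsilon=0$ we have $K_{tv}=[E_v,U_t^{-1}\Delta U_t]$, where the matrices $U_t=D_t\cdots D_1=\operatorname{diag}(u_{tv})$ can be chosen freely. Row $l$ of $\sum\mu_{tv}T_{tv}$ is

$$\sum_{t=1}^k\sum_{b\ne l}(\mu_{tl}-\mu_{tb})\Delta_{lb}\left(\frac{u_{tb}}{u_{tl}}z_b,\ \frac{u_{tl}}{u_{tb}}z'_b\right).\tag{11}$$

Below, $I$ and $I'$ index sets of $r$ independent rows of $z$ and $z'$, and $H=I\cup I'$.

### B. Step 2): Proof of Lemma 4(a)

For each $t$ we choose $i_t\in I$ and set $\mu_{ti_t}=0$, which leaves $k(n-1)$ coefficients. We first bring each row $l\notin H$ of (11) to the form

$$\sum_t\Bigl(u_{tl}^{-1}(\mu_{tl}f_t-g_t),\ u_{tl}(\mu_{tl}f'_t-g'_t)\Bigr).\tag{12}$$

Here $f_t,f_t'$ are nonzero, and $(g_t,g'_t)$ is linear in $(\mu_{tb})_{b\in H}$. These rows depend on $l$, but not on any $u_{tv}$ with $v\notin H$. They will have two properties.

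- **(P1)** If $(g_t,g_t')\in\mathbb C(f_t,f_t')$, then $\mu_{tb}=0$ for all $b\in H$.
- **(P2)** For a generic linear functional $\psi=(\varphi,\varphi')$ on $\mathbb C^{2r}$, and any $u_{tl}$ with $u_{tl}^2=-\varphi(f_t)/\varphi'(f'_t)$, the $k$ rows $(f_t/u_{tl},\,u_{tl}f'_t)$ are independent.

The rows in (P2) lie in $\ker\psi$ by construction.

*Main case: $r\ge3$, or $I\ne I'$ can be arranged.* Form the bipartite graph on disjoint copies of $I$ and $I'$, with an edge $(i,i')$ whenever $i\ne i'$. It is connected and has $2r$ vertices. It therefore contains a forest with $k$ edges $(i_t,i'_t)$.

Set $u_{ti_t}=\tau$ and $u_{ti'_t}=1/\tau$. Divide $T_{tv}$ by $\tau$ for $v\notin H$ and for $v=i'_t$, and let $\tau\to\infty$. The limit is (12), with

$$(f_t,f_t')=(\Delta_{li_t}z_{i_t},\,\Delta_{li'_t}z'_{i'_t}),\qquad (g_t,g_t')=\sum_{b\in H\setminus\{i_t\}}\mu_{tb}\Delta_{lb}h_{tb}.$$

Here $h_{ti'_t}=(0,z'_{i'_t})$, and $h_{tb}=(u_{tb}z_b,\,z'_b/u_{tb})$ for the other $b$. For these other $b$, fix $u_{tb}$ large if $b\in I$ and small otherwise. Then $(z_{i_t},0)$ and the $h_{tb}$ are independent, which gives (P1).

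In the basis $(z_i,0)$, $(0,z'_{i'})$, the rows in (P2) are weighted incidence vectors of the edges of a forest. Removing leaves one at a time shows that they are independent.

*Remaining case.* Now $r\le2$, and $z,z'$ have the same unique row basis $I$. Both vanish outside $I$. So (11) already has the form (12), with $h_{tb}=(u_{tb}z_b,\,z'_b/u_{tb})$ and $(f_t,f_t')=\sum_{b\in I}\Delta_{lb}h_{tb}$. Property (P1) is immediate, and so is (P2) if $r=1$.

If $r=2$, choose $(u_{tb})_{b\in I}=(1,t)$. The $f_t$ are then pairwise independent, and so are the $f_t'$. This gives (P2) for $k\le2$. For $k=3$, each triple has a unique linear relation, with nonzero coefficients. The rows $(f_t,u_{tl}^2f_t')$ are thus dependent only when $(u_{tl}^2)_t$ lies on one fixed line. As $\varphi$ varies, $(\varphi(f_t)/\varphi'(f'_t))_t$ sweeps out a plane. So (P2) holds.

*Eliminating the coefficients on $H$.* The variables $u_{1l},\dots,u_{kl}$ occur only in row $l$ of (12), so we choose them row by row as in (P2). Applying $\psi$ to (12) gives

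$$-\sum_tu_{tl}^{-1}\left[\varphi(g_t)-\frac{\varphi(f_t)\,\varphi'(g'_t)}{\varphi'(f'_t)}\right].\tag{13}$$

This is a linear form in $\mu_H=(\mu_{tb})_{b\in H\setminus\{i_t\}}$ alone. The $t$-th bracket vanishes for all $\psi$ only if $g_t\otimes f_t'=f_t\otimes g_t'$, that is, only if $(g_t,g_t')\in\mathbb C(f_t,f_t')$.

Take any $\mu_H\ne0$. By (P1), some bracket is nonzero for generic $\psi$. Changing the sign of the corresponding $u_{tl}$ if necessary makes (13) nonzero. Each row outside $S\cup H$ can therefore lower by one the dimension of the space of $\mu_H$ that can occur in a linear relation, until that space is zero. The dimension starts at no more than $k(2r-1)$, and at least that many rows are available.

For $l\in S\setminus H$, choose $\psi$ with $\psi(w_l)\ne0$. A linear relation now has $\mu_H=0$. By (P2), each row $l\notin H$ then forces all $\mu_{tl}$, and the coefficient of $e_lw_l$ if present, to vanish. So these vectors are independent on the rows outside $H$. By semicontinuity, this also holds generically before the limit. The vectors $e_vw_v$ with $v\in S\cap H$ vanish on those rows, so adjoining them preserves independence. ∎

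### C. Step 3): Proof of Lemma 4(b) and (c)

*Part (b).* At $\epsilon=0$, $T_{tv}=(\xi z,-\xi^Tz')$ with $\xi=[E_v,U_t^{-1}\Delta U_t]$. As $u_{ti}\to\infty$, these matrices $\xi$, rescaled, tend to $E_{vi}$ for $v\ne i$. As $u_{ti'}\to0$, they tend to $E_{i'v}$ for $v\ne i'$. Use one step for each $i\in I$ and one for each $i'\in I'$. The limits span all off-diagonal $\xi$ supported on

$$\mathcal H=\{(a,b):a\in I'\text{ or }b\in I\},\qquad|\mathcal H|=2nr-r^2.$$

The vectors $jE_vz$ supply the diagonal matrices $\Gamma$ supported on $\mathcal H$. It remains to show that

$$(\xi+\Gamma/\kappa)z=0,\qquad(\xi^T-\Gamma/\bar\kappa)z'=0$$

imply $\xi=\Gamma=0$.

A row of $\xi+\Gamma/\kappa$ with index outside $I'$ is supported on $I$, so it vanishes by the first equation. Likewise, the columns of $\xi$ and $\Gamma$ with index outside $I$ vanish by the second. Every row is now supported on $I$, and the first equation finishes the proof.

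*Part (c).* Here $\epsilon>0$ is real. Let $\mathcal Z_m$ be the real Zariski closure of the orbit of $z$ after $m$ steps. It is irreducible, its dimension is the maximal rank of $J_z$, and $R\mathcal Z_m\subseteq\mathcal Z_{m+1}$. By (b), its codimension is at most $r^2$ when $m=2r+1$. It suffices to show that the dimension increases at each step until it is full.

If the dimension does not increase, then $\mathcal Z_{m+1}=R\mathcal Z_m$. So $\mathcal Z_m$ is invariant under the diagonal unitary group $\mathbb T$ and under $R^{-1}\mathbb TR$. Let $\mathfrak g$ be the real Lie algebra of its stabilizer in $GL_n(\mathbb C)$.

Conjugation by $\mathbb T$ splits $\mathfrak g$ into a diagonal part and one part for each pair $a<b$. In the coordinates $(\xi_{ab},\bar\xi_{ba})$, the group $\mathbb T$ acts by the scalars $e^{j(\theta_a-\theta_b)}$. The part for $a<b$ is therefore a complex subspace of $\mathbb C^2$.

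Now $\mathfrak g$ contains every $jR^{-1}E_lR$. Taking $l=a$, and then $l\notin\{a,b\}$, gives the vectors

$$j\epsilon\Delta_{ab}(\kappa,\bar\kappa)+O(\epsilon^2),\qquad-j\epsilon^2\Delta_{al}\Delta_{lb}(\kappa^2,-\bar\kappa^2)+O(\epsilon^3).$$

The determinant of $(\kappa,\bar\kappa)$ and $(\kappa^2,-\bar\kappa^2)$ is $-2\alpha|\kappa|^2\ne0$. By analyticity, the two vectors are independent outside a discrete set of $\epsilon$.

Then $\mathfrak g$ contains every $\mathbb CE_{ab}$ with $a\ne b$, and hence $\mathfrak{sl}_n(\mathbb C)$. Since $r<n$, the group $SL_n(\mathbb C)$ is transitive on the $n\times r$ matrices of rank $r$. Thus $\mathcal Z_m=\mathbb C^{n\times r}$. ∎

### D. Step 4): Proof of Lemma 5

In this step, $a\le s$ denotes a lit sample and $l>s$ a dark one.

*Every minor of the block $(\Delta_{la})$ is nonzero.* Put $\chi_v=\cot(\pi(v-\frac12)/n)$, which is strictly decreasing in $v$. By (2), the block equals $((\chi_a-\chi_l)^{-2})$ up to nonzero row and column factors. Borchardt's identity [8] states that

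$$\det\bigl((\chi_a-\chi_l)^{-2}\bigr)=\det\bigl((\chi_a-\chi_l)^{-1}\bigr)\operatorname{per}\bigl((\chi_a-\chi_l)^{-1}\bigr).$$

The Cauchy determinant is nonzero, and the permanent is positive.

This has the following consequence.

**(P3)** Let $(\pi_i,a_i)$, $1\le i\le q$, be distinct pairs of a Laurent monomial and a lit sample. Then the $q$ vectors $\bigl(\pi_i(u_{1l},\dots,u_{kl})\Delta_{la_i}\bigr)_{l>s}$ are generically independent.

To see this, group the vectors by monomial and take the Laplace expansion. Different assignments of rows to groups give different monomials in the $u_{tl}$. Each coefficient is, up to sign, a product of minors of the block.

Now let $z,z'$ be supported on the lit rows, and keep only the dark rows of (11). The matrix $T_{tl}$ is supported on row $l$. Row $l$ of $T_{ta}$ is

$$-\Delta_{la}\left(\frac{u_{ta}}{u_{tl}}z_a,\ \frac{u_{tl}}{u_{ta}}z_a'\right).$$

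We must span $\mathbb C^{q\times2d}$. Call the first $d$ columns positive and the last $d$ negative.

*Reserved columns.* Let $k_0=\min(k,2d-2)$. Reserve one column for each $t\le k_0$, in such a way that the remaining $2d-k_0\ge2$ columns can be listed with alternating signs. Set reserved column $t$ of $(z,z')$ equal to $e_t$. Require sample $t$ to vanish in all other columns of that sign.

Let $u_{tt}$ tend to $\infty$ if the reserved column is positive, and to $0$ otherwise. The rescaled $T_{tl}$ tend to the unit vectors of that column. We may therefore discard the reserved columns. The $k(s-1)$ vectors $T_{ta}$ with $a\ne t$ are unaffected by these limits. By (4),

$$k(s-1)\ge(2d-k)q.\tag{14}$$

*Case $k\le2d-2$.* Give each lit sample an entry $1$ in one remaining column, or in two of opposite signs, and zeros in the other remaining columns. Letting $u_{ta}$ tend to $0$ or $\infty$ directs $T_{ta}$ into either column assigned to $a$. There it becomes $(u_{tl}^{\mp1}\Delta_{la})_l$. By (P3), it suffices to direct $q$ vectors into every remaining column.

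The samples $a\le k$ supply $k(k-1)$ vectors. Send those of sample $a$ to whichever of the first two listed columns has the sign permitted for $a$. Since $q\ge k^2$, each column still has room for at least $k$ vectors.

Each other lit sample supplies $k$ vectors. Use these samples in order to fill the columns in their listed order. A sample then meets at most two consecutive columns, which have opposite signs. By (14), all columns are filled.

*Case $k=2d-1$.* One positive and one negative column remain. Give sample $k$ the entries $(\tau,\tau)$ in them. Give every other lit sample a single entry $1$ of a permitted sign, and set $u_{ka}=1$ for all $a$.

As $\tau\to\infty$, row $l$ of $T_{kl}/\tau$ tends to $\Delta_{lk}(u_{kl}^{-1},u_{kl})$. Modulo these vectors, a row $(y,y')$ is represented by $y-y'/u_{kl}^2$. For $t<k$, direct $T_{tk}/\tau$ into the positive column by letting $u_{tk}\to\infty$.

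Each $T_{ta}$ with $a\ne t$ now has the form in (P3). Its monomial is $u_{tl}^{-1}$ or $u_{tl}u_{kl}^{-2}$, and this monomial determines $t$. The pairs in (P3) are thus distinct. By (14), there are at least $q$ of them. ∎

## VI. Relation to Earlier Work

The modified nonlinear step, the random matrix $M$, the unit and the two loss models are from [1]. Kramer, Yousefi and Kschischang [9] proved the upper bound $\log(1+\mathrm{SNR})$ per complex dimension for the lossless split-step model, and noted that it extends to several modes. That bound allows $N=2nd$ for every $m$. We know of no earlier determination of the high-power pre-log of the dispersive split-step model with $d\ge2$.

Keykhosravi, Agrell and Durisi [10], and Sefidgaran and Yousefi [11], obtained growing lower bounds for the scalar model when the number of steps increases with power. That limit differs from ours. Theorem 1 makes no assertion about the continuous-space equation.

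Two special values in Theorem 1 have known counterparts. The case $m=1$ has the pre-log of the block-memoryless phase noise channel [12]. The value $\lfloor d^2/2\rfloor$ and its signaling scheme are those of Zheng and Tse [13] for noncoherent Rayleigh fading, with the number of modes in place of the coherence time. The fiber matrix depends on only $mn$ angles, so its corresponding rank property has to be proved.

The use of Bézout's theorem and an integrable log-Jacobian in Lemma 2(a) follows the treatment of correlated block fading by Koliander, Riegler, Durisi and Hlawatsch [14]. Dark samples are analogous to the inactive antennas in [13], [14]. In the scalar unit they provide the oversampling used in phase retrieval [15]. Bounding a generic rank through torus limits is a standard idea in the study of secant varieties [16].

## VII. Conclusions

Under the assumptions of Theorem 1, DOFs are lost at a steady rate. Each of the steps $2,\dots,2d$ removes $(1-\frac1{2d})(n-1)$ real DOFs, up to rounding. From step $2d+1$ on, at most $d^2$ remain, and exactly $d^2$ remain under constant loss. With frequency-dependent loss and at least $(d+1)^2$ steps, capacity grows logarithmically if and only if $d\ge2$. The exact value for $\alpha>0$ and $2d<m<(d+1)^2$ is not determined here.

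## Appendix: Proof of Lemma 2

*(a)* Let $g$ be a minor of $Df$ with $\|g\|_\infty\ge V(f)/c$. It is the Jacobian of some components $f'$ with respect to some angles $\theta'$. Put

$$\Xi=\bigl\lfloor\log(\|g\|_\infty/|g(\Theta)|)\bigr\rfloor\ge0.$$

The density of $\Theta$ is bounded, so Mahler's inequality gives $\mathsf E\,\Xi\le c$. Hence also $H(\Xi)\le c$.

Fix the angles other than $\theta'$. By Bézout's theorem, each value of $f'$ has a bounded number of preimages with $g\ne0$. Let $Y=f(\Theta)+Z$. By the change of variables formula,

$$\Pr(\Xi=i)\,p(y\mid\Xi=i)\le c\int_{\{\Xi=i\}}e^{-|y'-f'(\theta)|^2/c}\,\mathrm d\theta\le\frac{ce^i}{\|g\|_\infty}.$$

Therefore $h(Y)\ge h(Y|\Xi)\ge\log\|g\|_\infty-\mathsf E\,\Xi-H(\Xi)-c$.

*(b)* Write $f$ as a polynomial in the pairs $u_i=(\cos\theta_i,\sin\theta_i)$. Compose it with the maps $u_i\mapsto u_i(3-|u_i|^2)/2$. The result agrees with $f$ on the torus and has zero normal derivatives there. Its nonzero singular values on the torus are thus those of $Df$.

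Partition the torus according to the integers $n_i=\lceil\log_2\max(1,\sigma_i(Df)/\lambda)\rceil$. There are at most $c(1+\log^+\|Df\|_\infty)^p$ parts. Apply Yomdin's theorem to each part with $b_i=2^{n_i}\lambda$. Its image is covered by $c\prod_i2^{n_i}\le cV(f/\lambda)$ balls of radius $\lambda$. ∎
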